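# Norm-Test Batch Size Strategies for Local Adam: A Dimension Threshold That Is Tight up to Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

The norm test enlarges the batch until the gradient noise is at most $\eta$ times the gradient norm. With exact variances and homogeneous data, it gives Local SGD dimension-free convergence guarantees, and it has been proposed for Local Adam and AdamW as well. We determine how far such guarantees extend to Local Adam. Let $0\le\beta_1\le\beta_2$ and $1/2\le\beta_2<1$. For smooth objectives in dimension $d\ge2$ and small learning rates, the boundary between guaranteed convergence (up to Adam's stabilizer) and possible divergence under the exact test is

$$d\,\eta^2(1+\eta^2)\;\asymp\;\frac1{1-\beta_2}\log\frac1{1-\beta_2}.$$

The constants are absolute, so they do not depend on $\beta_1$ or on the numbers of workers and local steps. In high enough dimension we also construct convex losses on which the sample-based tests never enlarge the batch, while Local Adam moves uphill for every learning rate schedule and every data order.

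## 1 Introduction

Local gradient methods save communication by letting $M$ workers take $H$ steps between model averages (Stich, 2019). Lau et al. (2024a) choose the workers' batch sizes with the norm test of Byrd et al. (2012), which keeps the gradient noise below a fixed multiple $\eta$ of the gradient norm. For every $\eta\in(0,1)$ they give rates for Local SGD that do not involve the dimension. They also propose the test for Adam and AdamW, and train a language model using Local AdamW with $\eta\in\{0.8,0.9\}$. Their theory does not cover these optimizers. The test controls a sum over coordinates, whereas Adam normalizes each coordinate separately. A coordinate that hardly affects the test can therefore move as fast as any other.

This leads to the question studied here:

> *For which tolerances does the norm test make Local Adam converge?*

**Contributions.** Assume $0\le\beta_1\le\beta_2$ and $1/2\le\beta_2<1$, and put $N=1/(1-\beta_2)$ and $\tau=N\log N$. (i) For batch size $b$ and $d\gtrsim\tau(b+\eta^{-2})$, we construct smooth convex losses on which the exact and sample-based tests of Lau et al. always pass, yet Local Adam and AdamW never improve on the starting point. (ii) For all $\eta>0$ and $d\ge2$, we show that Local Adam with small learning rates can diverge under the exact test once $d\eta^2(1+\eta^2)\gtrsim\tau$. (iii) We prove the converse, including the logarithm. If $d\eta^2(1+\eta^2)$ is below a small constant times $\tau$, the exact test gives expected gradient norm $O(K^{-1/2})+4\epsilon$ after $K$ steps with a suitable learning rate, where $\epsilon$ is Adam's stabilizer. This holds for every smooth objective that is bounded below.

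## 2 Related Work

**Adaptive batch sizes for adaptive methods.** The exact norm test imposes the strong growth condition (Vaswani et al., 2019) along the iterates. Guarantees for AdaGrad (Lau et al., 2024c) and Adam (Lau et al., 2024b) have been proved under a stronger test, imposed on each coordinate separately. Wang et al. (2023) likewise assume a coordinatewise variance bound. Our results quantify what Adam loses when only the Euclidean test is imposed.

**Divergence of Adam.** Reddi et al. (2018) showed that Adam can follow frequent small gradients and discount rare large ones. We borrow this mechanism. Further examples appear in Zhang et al. (2022), in Wang and Klabjan (2022), who allow large batches, and in Heilman and Mohanty (2026). These examples are scalar and use noise larger than the gradient. In our first example, the relative error of every batch gradient can be arbitrarily small. Kim (2026) and Yu et al. (2026) show that long second-moment memory can slow Adam down.

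**Convergence for large $\beta_2$.** Shi et al. (2021) and Zhang et al. (2022, 2026) prove convergence on finite sums with strong growth when $\beta_2$ exceeds a problem-dependent value, and give divergence examples for smaller $\beta_2$. This establishes that a phase transition exists. Their sufficient conditions depend on the number of components. Défossez et al. (2022) and Hong and Lin (2024) obtain rates by letting $\beta_2\to1$ with the horizon. For signSGD, Bernstein et al. (2018) bound the loss of descent by the $\ell_1$ norm of the noise standard deviations, which already suggests a role for $\eta\sqrt d$. To our knowledge, matching conditions on $(d,\eta,\beta_2)$ were not known, even for one worker.

**Local adaptive methods.** Cheng and Glasgow (2024) and Iacob et al. (2025) analyze versions of Local Adam that also average optimizer states. We average only the models, as in the experiments of Lau et al. (2024a).

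## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The indicator vector of a set $I$ is $\mathbf 1_I$. Squares, roots and quotients of vectors are coordinatewise, with $0/0=0$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Problem Formulation

All workers minimize the same function $F\colon\mathbb R^d\to\mathbb R$ from a common point $x_1$. At step $k$, worker $m$ obtains a stochastic gradient $g_k^m$ at its iterate $x_k^m$. In our examples $F=\frac1n\sum_{j=1}^nf_j$, and $g_k^m$ is the mean of $\nabla f_j(x_k^m)$ over a batch $\mathcal B_k^m\subseteq[n]$ of distinct samples. We write $\mathbb E_k$ for expectation given everything that precedes the draws of step $k$.

### 3.2 Local Adam and AdamW

Each worker runs Adam (Kingma and Ba, 2015) from $p_0^m=v_0^m=0$:

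$$p_k^m=\beta_1p_{k-1}^m+(1-\beta_1)g_k^m,\qquad v_k^m=\beta_2v_{k-1}^m+(1-\beta_2)(g_k^m)^2,$$

$$u_k^m=\frac{p_k^m/(1-\beta_1^k)}{\sqrt{v_k^m/(1-\beta_2^k)}+\epsilon},\qquad x_{k+1}^m=(1-\alpha_k\lambda)x_k^m-\alpha_ku_k^m.\tag{1}$$

When $H$ divides $k$, the points $x_{k+1}^m$ are replaced by their average. Here $\epsilon\ge0$ and $\alpha_k\ge0$. The case $\lambda=0$ is Local Adam, and $\lambda>0$ gives Local AdamW (Loshchilov and Hutter, 2019). Throughout,

$$0\le\beta_1\le\beta_2,\qquad\tfrac12\le\beta_2<1,\qquad N:=\frac1{1-\beta_2},\qquad\tau:=N\log N.$$

## 4 Norm Tests and Hard Instances for Local Adam

### 4.1 Norm Tests

The analysis of Lau et al. (2024a) assumes the *exact local test*

$$\mathbb E_k\|g_k^m-\nabla F(x_k^m)\|^2\le\eta^2\|\nabla F(x_k^m)\|^2\qquad(m\in[M]).\tag{2}$$

Their first algorithm keeps the batch size $b$ as long as the *sample test* holds:

$$\frac1{b(b-1)}\sum_{j\in\mathcal B_k^m}\|\nabla f_j(x_k^m)-g_k^m\|^2\le\eta^2\|g_k^m\|^2.\tag{3}$$

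Their implementation uses the *cross-worker test*, with $\bar g_k=\frac1M\sum_mg_k^m$:

$$\frac1{M(M-1)}\sum_m\|g_k^m-\bar g_k\|^2\le\eta^2\|\bar g_k\|^2.\tag{4}$$

When the workers' iterates agree, the left side of (4) estimates the variance of $\bar g_k$. We therefore also consider the *exact pooled test*

$$\mathbb E_k\|\bar g_k-\mathbb E_k\bar g_k\|^2\le\eta^2\|\mathbb E_k\bar g_k\|^2.\tag{5}$$

With independent workers, (5) allows each of them relative noise $\sqrt M\eta$. For this reason we treat all $\eta>0$.

### 4.2 Hard Instances

Put $P=4\lceil16\tau\rceil$. Since $\tau\ge2\log2$, we have $P\le67\tau$. Our losses have the form

$$f_j(x)=A\big(\psi(\langle a,x\rangle)+\langle\zeta_j,x\rangle\big),\qquad a=a_de_d+\frac1D\mathbf 1_{[D]},\qquad\sum_j\zeta_j=0.\tag{6}$$

Here $D<d$, $a_d>0$ and $A=\max\{1,2D\epsilon\}$. The function $\psi$ is the Huber function of width $h=1/(1+12\lambda)$. It equals $t^2/(2h)$ for $|t|\le h$ and $|t|-h/2$ otherwise. Every $f_j$ is convex and smooth. The average $F=A\psi(\langle a,\cdot\rangle)$ is minimized at the origin and has constant gradient $Aa$ on the half-space

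$$\mathcal H=\{x:\langle a,x\rangle\ge h\}.$$

For the main instance, fix a batch size $b$ and take $n=bP$ samples. Let $D$ be the least multiple of $n$ with $D\ge64P/\eta^2$. Split $[D]$ into equal groups $I_1,\dots,I_n$, and set

$$a_d=\frac14,\qquad\zeta_j=\frac2D\big(n\mathbf 1_{I_j}-\mathbf 1_{[D]}\big).\tag{7}$$

Coordinate $d$ is noiseless, and its gradient is large enough to pass the tests. Each coordinate in $[D]$ receives a small gradient of the wrong sign unless its own sample is drawn. Adam forgets such a draw in $O(\tau)$ steps, so most of these coordinates move uphill at any given time.

## 5 Convergence Analysis

We use two standard assumptions.

**Assumption 1 (Smoothness).** The gradient of $F$ is $L$-Lipschitz for some $L>0$, and $\Delta:=F(x_1)-\inf F<\infty$.

**Assumption 2 (Unbiasedness).** For all $k$ and $m$, $\mathbb E_kg_k^m=\nabla F(x_k^m)$.

The results below hold for all $M,H\ge1$. Their proofs are in Appendix A.

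**Theorem 1 (Failure under all tests).** *Let $\eta>0$, $b\ge1$ and $\epsilon,\lambda\ge0$. Consider the instance (6)–(7) in dimension $d>D$, for which $d\ge67\tau(b+64/\eta^2)$ suffices. Start at a point with $\langle a,x_1\rangle=h$. For every schedule with $\alpha_k\lambda\le1$ and every sequence of batches of size $b$, the following hold for all $k$ and $m$.*

1. *We have $\|g_k^m-\nabla F(x_k^m)\|\le\eta\|\nabla F(x_k^m)\|$. Test (3) holds if $b\ge2$, and test (4) holds if $M\ge2$.*
2. *We have $\nabla F(x_k^m)=\nabla F(x_1)\ne0$ and $F(x_k^m)\ge F(x_1)$.*
3. *If $\lambda=0$, then $F(x_k^m)\ge F(x_1)+\frac A{12}\sum_{j<k}\alpha_j$.*

In particular, uniformly drawn batches satisfy Assumption 2 and tests (2) and (5). For large tolerances, a random construction needs far fewer dimensions.

**Theorem 2 (Divergence above the threshold).** *There is an absolute constant $C$ with the following property. Let $\lambda=0$, $\epsilon\ge0$, $d\ge2$ and $d\eta^2(1+\eta^2)\ge C\tau$. Then there are an instance of the form (6), a starting point and a nondecreasing batch size rule that satisfy Assumptions 1–2 and (2), and for which the following holds. For each $q<1$ there is $\bar\alpha>0$ such that, for every nonincreasing schedule with $\alpha_1\le\bar\alpha$, with probability at least $q$,*

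$$\nabla F(x_k^m)=\nabla F(x_1)\ne0\ \text{ for all }k,m,\qquad\text{and}\qquad F(x_k^m)\to\infty\ \text{ if }\textstyle\sum_k\alpha_k=\infty.$$

For the converse we need only a consequence of (2):

$$\frac1M\sum_m\mathbb E_k\|g_k^m-\nabla F(x_k^m)\|^2\le\eta^2\max_m\|\nabla F(x_k^m)\|^2.\tag{8}$$

Let $x_{\rm out}$ be drawn uniformly from $(x_k^m)_{k\in[K],m\in[M]}$.

**Theorem 3 (Convergence below the threshold).** *There are absolute constants $c,C$ with the following property. Suppose that Assumptions 1–2 and (8) hold, that $\lambda=0$, and that $d\eta^2(1+\eta^2)\le c\tau$. Put $\rho=\sqrt{1+\eta^2}$ and $\overline W=H+C\rho N^3\sqrt d$. For every constant learning rate $\alpha>0$ and every $K\ge\overline W$,*

$$\mathbb E\|\nabla F(x_{\rm out})\|\le C\rho\left(\frac\Delta{\alpha K}+\alpha LNd^{3/2}\,\overline W\right)+4\epsilon.$$

With $\epsilon=0$ and $\alpha\propto K^{-1/2}$, the bound is $O(K^{-1/2})$. This is the order in $K$ that the nonconvex theorem of Lau et al. (2024a) gives for the gradient norm of Local SGD.

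Call a test *safe* for given parameters if Local Adam with $\epsilon=0$ satisfies

$$\lim_{\alpha\downarrow0}\limsup_{K\to\infty}\mathbb E\|\nabla F(x_{\rm out})\|=0$$

whenever Assumptions 1–2 and the test hold.

**Corollary 4 (Threshold).** *Let $d\ge2$. The local test (2) is safe if $d\eta^2(1+\eta^2)\le c\tau$, and is not safe if $d\eta^2(1+\eta^2)\ge C\tau$. For conditionally independent workers, the same holds for the pooled test (5) with $M\eta^2$ in place of $\eta^2$.*

**Remark 1 (Choice of $\eta$ and $\beta_2$).** For fixed $\beta_2$ and large $d$, the largest safe local tolerance has order $\sqrt{\tau/d}$. For fixed $\eta$ and large $d$, the shortest safe memory $N$ has order $d/\log d$. Under the pooled test with fixed $\eta$, Local Adam needs $\tau$ of order $dM^2$. Data-parallel Adam is a single worker using $\bar g_k$, so it needs only order $d$.

## 6 Numerical Example

The language modeling experiments of Lau et al. (2024a) use $(\beta_1,\beta_2)=(0.9,0.95)$, weight decay $0.1$, base local batch size $64$, gradient clipping at $1$, and $\eta\in\{0.8,0.9\}$. For either tolerance, Section 4.2 gives

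$$N=20,\qquad P=3836,\qquad n=245{,}504,\qquad D=491{,}008.$$

If $\epsilon\le10^{-6}$, then $A=1$. Every batch gradient on $\mathcal H$ has squared norm $1/16+(4P-3)/D<0.1$, so clipping is inactive. Theorem 1 thus applies to these hyperparameters with fewer than half a million coordinates. The batch size stays at $64$, and the objective never falls below its initial value.

## 7 Concluding Remarks

The Euclidean norm test cannot give Local Adam a dimension-free guarantee at fixed $\beta_2$, and Corollary 4 locates the boundary up to absolute constants. These are worst-case results and do not predict failure on a particular training task. We have not optimized the constants in the threshold or the polynomial factors in Theorem 3. That theorem concerns exact tests without weight decay, and our counterexamples are convex but not strongly convex.

## References

- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar (2018). signSGD: Compressed optimisation for non-convex problems. *ICML*.
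- R. Byrd, G. Chin, J. Nocedal, Y. Wu (2012). Sample size selection in optimization methods for machine learning. *Mathematical Programming* 134.
- Z. Cheng, M. Glasgow (2024). Convergence of distributed adaptive optimization with local updates. arXiv:2409.13155.
- A. Défossez, L. Bottou, F. Bach, N. Usunier (2022). A simple convergence proof of Adam and Adagrad. *TMLR*.
- S. Heilman, S. Mohanty (2026). On the convergence of Adam, revisited. arXiv:2607.03519.
- Y. Hong, J. Lin (2024). On convergence of Adam for stochastic optimization under relaxed assumptions. *NeurIPS*.
- A. Iacob et al. (2025). DES-LOC: Desynced low communication adaptive optimizers for training foundation models. arXiv:2505.22549.
- J. Kim (2026). Second-moment memory in coordinatewise Adam. arXiv:2608.15824.
- D. Kingma, J. Ba (2015). Adam: A method for stochastic optimization. *ICLR*.
- T. T.-K. Lau, W. Li, C. Xu, H. Liu, M. Kolar (2024a). Communication-efficient adaptive batch size strategies for distributed local gradient methods. arXiv:2406.13936.
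- T. T.-K. Lau, W. Li, C. Xu, H. Liu, M. Kolar (2024b). Adaptive batch size schedules for distributed training of language models with data and model parallelism. arXiv:2412.21124.
- T. T.-K. Lau, H. Liu, M. Kolar (2024c). AdAdaGrad: Adaptive batch size schemes for adaptive gradient methods. arXiv:2402.11215.
- I. Loshchilov, F. Hutter (2019). Decoupled weight decay regularization. *ICLR*.
- S. Reddi, S. Kale, S. Kumar (2018). On the convergence of Adam and beyond. *ICLR*.
- N. Shi, D. Li, M. Hong, R. Sun (2021). RMSprop converges with proper hyper-parameter. *ICLR*.
- S. Stich (2019). Local SGD converges fast and communicates little. *ICLR*.
- S. Vaswani, F. Bach, M. Schmidt (2019). Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*.
- B. Wang, J. Fu, H. Zhang, N. Zheng, W. Chen (2023). Closing the gap between the upper bound and lower bound of Adam's iteration complexity. *NeurIPS*.
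- R. Wang, D. Klabjan (2022). Divergence results and convergence of a variance reduced version of ADAM. arXiv:2210.05607.
- D. Yu, H. Tao, Y. Wan, L. Luo, L. Zhang (2026). Open problem: Is AdamW effective under heavy-tailed noise? arXiv:2606.23676.
- Y. Zhang, C. Chen, N. Shi, R. Sun, Z.-Q. Luo (2022). Adam can converge without any modification on update rules. *NeurIPS*.
- Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, R. Sun (2026). Adam converges without any modification on update rules. arXiv:2603.02092.

# Appendix

## A Proofs of Main Text

**Notation.** Write $\beta=\beta_2$. Since $N\ge2$, we have $\beta^N\ge1/4$ and $1/N\le\log(1/\beta)\le2/N$. For $0\le j<k$, let $\pi_{k,j}=(1-\beta_1)\beta_1^j/(1-\beta_1^k)$. The numerator of $u_k$ in (1) is then $\sum_{j<k}\pi_{k,j}g_{k-j}$.

### A.1 Technical Lemmas

All lemmas concern one coordinate of one worker. Multiplying the gradients and $\epsilon$ by a common positive number does not change $u_k$.

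**Lemma A.1.** *Let $\tilde u_k=p_k/(\sqrt{v_k}+\epsilon)$. Then*

$$\sum_{j<k}\pi_{k,j}\beta^{-j/2}\le\sum_{j\ge0}(1-\beta_1)\beta_1^j\beta^{-j/2}\le2.\tag{A.1}$$

*Moreover, $|p_k|\le2\sqrt{Nv_k}$, $\ \max\{|u_k|,|\tilde u_k|\}\le2\sqrt N$, and $\sum_k|u_k-\tilde u_k|\le2N^{3/2}$.*

*Proof.* Conditioning a geometric variable $J$ on $J<k$ lowers the mean of the increasing function $\beta^{-J/2}$. This is the first inequality. The series equals $(1-\beta_1)/(1-\beta_1/\sqrt\beta)$, which increases in $\beta_1$ and equals $1+\sqrt\beta$ at $\beta_1=\beta$.

The next two claims follow from (A.1) and $|g_{k-j}|\le\sqrt{Nv_k}\,\beta^{-j/2}$. Finally, $u_k$ is $\tilde u_k$ times a factor in $[\sqrt{1-\beta^k},\,1/(1-\beta_1^k)]$. Hence $|u_k-\tilde u_k|\le\beta^k\max\{|u_k|,|\tilde u_k|\}$, and we sum over $k$. ∎

The next lemma underlies both counterexamples.

**Lemma A.2 (Rare large gradients).** *Let $g_k=-1+2P\chi_k$ with $\chi_k\in\{0,1\}$, let $\epsilon\le1/2$, and put $T=P/4$. Then*

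$$-u_k\ge\frac12-\sum_{j<k}c_{k,j}\chi_{k-j},\qquad c_{k,j}:=\frac12\mathbb 1\{j<T\}+\frac54\sqrt N\,\pi_{k,j}\beta^{-j/2},$$

*and $\sum_{j<k}c_{k,j}\le P/6$.*

*Proof.* Let $\hat v_k=v_k/(1-\beta^k)$ and $S=\sqrt{\hat v_k}+\epsilon$. Then

$$-u_k=\frac1S-\frac{2P}S\sum_{j<k}\pi_{k,j}\chi_{k-j}.$$

The function $t^2e^{-t/N}$ decreases for $t\ge2N$, and $T\ge16N\log N\ge2N$. Using $\log N\le N/2$, we get

$$4P^2\beta^T\le64T^2e^{-T/N}\le2^{14}N^{-14}\log^2N\le2^{12}N^{-12}\le1.$$

If $\chi_{k-j}=0$ for all $j<\min\{T,k\}$, then $\hat v_k\le1+4P^2\beta^T\le2$, so $S\le2$. In every case, therefore,

$$\frac1S\ge\frac12-\frac12\sum_{j<\min\{T,k\}}\chi_{k-j}.$$

If $\chi_{k-j}=1$, then $S\ge(2P-1)\beta^{j/2}/\sqrt N$, so $2P/S\le\frac54\sqrt N\beta^{-j/2}$. This proves the first claim. By (A.1) and $T\ge15\sqrt N$, we have $\sum_jc_{k,j}\le T/2+\frac52\sqrt N\le2T/3=P/6$. ∎

For the convergence proof, we write Adam's displacement as a weighted sum of gradients. The weights depend on future gradients, but they can only increase slowly.

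The next two lemmas use the following setting. Let $W\ge N\tau$ be an integer and let $v_0\ge0$ be fixed. For $t\in[W]$, let $g_t=\mu_t+\xi_t$ be adapted, where $1\le\mu_t\le3$ and $(\xi_t)$ is a martingale difference sequence. Put

$$v_t=\beta v_{t-1}+g_t^2/N,\qquad V=\mathbb E\sum_{t=1}^W\xi_t^2<\infty.$$

Call a nonnegative random sequence $(w_t)_{t\in[W]}$ *admissible* if $w_{t+1}\le w_t/\beta$ and $w_t\sqrt{v_t}\le1$. It need not be adapted.

**Lemma A.3 (Bounded weights).** *There is a random variable $\mathcal E\ge0$ with $\mathbb E\mathcal E\le C(N+\sqrt{WV/\tau})$ such that every admissible sequence with $w_t\le1$ satisfies*

$$\sum_tw_tg_t\ge\frac12\sum_tw_t-\mathcal E.$$

*Proof.* Cut $[W]$ into consecutive blocks of length $\nu=\lfloor N\rfloor$, the last possibly shorter. There are at most $3W/N$ blocks.

On a subinterval $[r,r']$ of a block, the total upward variation $U$ of $w$ is at most $(\beta^{-\nu}-1)w_r\le3w_r$. Thus

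$$w_{r'}+\sum_{r\le t<r'}|w_{t+1}-w_t|=w_r+2U\le7w_r.$$

Summation by parts gives, for any sequence $y$,

$$\Big|\sum_{t=r}^{r'}w_ty_t\Big|\le7w_r\max_{r\le t\le r'}\Big|\sum_{s=r}^ty_s\Big|.\tag{A.2}$$

For a block $I$, let $y_I^*$ be the largest absolute partial sum of $y$ from the start of $I$. For martingale differences, Doob's inequality gives $\mathbb E(y_I^*)^2\le4\mathbb E\sum_{t\in I}y_t^2$.

Split the noise into

$$\begin{aligned}
X_t&=\xi_t\mathbb 1\{v_{t-1}>N^{1/3}\},\\
Y_t&=\xi_t\mathbb 1\{v_{t-1}\le N^{1/3},\ v_t>N^{2/3}\},\\
Z_t&=\xi_t\mathbb 1\{v_{t-1}\le N^{1/3},\ v_t\le N^{2/3}\}.
\end{aligned}$$

Let $\tilde Y_t,\tilde Z_t$ be $Y_t,Z_t$ minus their conditional means given the past. Both $X$ and $Y+Z$ are martingale difference sequences, so $\xi=X+\tilde Y+\tilde Z$.

*The term $X$.* In a block $I$, let $r$ be the first time with $v_{r-1}>N^{1/3}$. If there is none, $X$ vanishes on $I$. Otherwise $w_r\le\sqrt2N^{-1/6}$, and $X$ vanishes on $I$ before $r$. By (A.2),

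$$\Big|\sum_tw_tX_t\Big|\le\mathcal E_X:=10N^{-1/6}\sum_IX_I^*.$$

The Doob and Cauchy–Schwarz inequalities give $\mathbb E\mathcal E_X\le C\sqrt{WV/N^{4/3}}$.

*The term $Y$.* If $Y_t$ and $Y_{t'}$ are nonzero and $t<t'$, then $N^{1/3}\ge v_{t'-1}\ge\beta^{t'-t}N^{2/3}$. Hence $t'-t\ge\tau/6$. This spacing is the source of the logarithm. At most $7W/\tau$ of the $Y_t$ are nonzero, so Cauchy–Schwarz gives

$$\Big|\sum_tw_t\tilde Y_t\Big|\le\mathcal E_Y:=\sum_t|\tilde Y_t|,\qquad\mathbb E\mathcal E_Y\le2\mathbb E\sum_t|Y_t|\le2\sqrt{7WV/\tau}.$$

*The term $Z$.* In a block $I$, the sequence $Z$ vanishes after the last time with $v_t\le N^{2/3}$. Up to that time, the sum of $g_t^2$ over $I$ is at most $4N^{5/3}$. Since $\xi_t^2\le2g_t^2+18$, we get $\sum_{t\in I}Z_t^2\le26N^{5/3}$. Consequently,

$$\mathbb E\sum_t\tilde Z_t^2\le\min\{V,\,78WN^{2/3}\}\le9N^{1/3}\sqrt{WV}.\tag{A.3}$$

If $I$ starts at $r$, then (A.2), Young's inequality and $w_r\le1$ give

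$$\Big|\sum_{t\in I}w_t\tilde Z_t\Big|\le7w_r\tilde Z_I^*\le\frac{\nu w_r}8+\frac{98}\nu(\tilde Z_I^*)^2.$$

All weights in the preceding block are at least $w_r/4$, so $\nu w_r/8$ is at most half their sum. For the first block, $\nu w_r/8\le N$. Thus

$$\Big|\sum_tw_t\tilde Z_t\Big|\le\frac12\sum_tw_t+\mathcal E_Z,\qquad\mathcal E_Z:=N+\frac{98}\nu\sum_I(\tilde Z_I^*)^2.$$

By Doob's inequality and (A.3), $\mathbb E\mathcal E_Z\le N+C\sqrt{WV/N^{4/3}}$.

Take $\mathcal E=\mathcal E_X+\mathcal E_Y+\mathcal E_Z$, which does not depend on $w$. The lemma follows from $\mu_t\ge1$ and $\tau\le2N^{4/3}$. ∎

**Lemma A.4 (General weights).** *Every admissible sequence satisfies*

$$\mathbb E\sum_tw_tg_t\ge\frac12\mathbb E\sum_t\min\{w_t,4\}-C\big(N^{3/2}+\sqrt{WV/\tau}\big).$$

*Proof.* Let $Q=\{t\in[W]:v_t<1/16\}$. The sequence $\min\{w_t,4\}/4$ is admissible and at most $1$. Also, $w_t>4$ implies $t\in Q$. Lemma A.3 therefore gives

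$$\sum_tw_tg_t\ge\frac12\sum_t\min\{w_t,4\}-4\mathcal E-\sum_{t\in Q}\frac{|g_t|}{\sqrt{v_t}}.\tag{A.4}$$

To bound $|Q|$, we use Lemma A.3 again with the weights

$$\omega_t=\frac1N\sum_{s\in Q,\,s\ge t}\beta^{s-t}.$$

Clearly $\beta\omega_{t+1}\le\omega_t\le1$. If $s$ is the first element of $Q$ at or after $t$, then $\omega_tv_t\le\beta^{s-t}v_t\le v_s<1$. If there is no such $s$, then $\omega_t=0$. Hence $\omega$ is admissible. Exchanging sums, and using Cauchy–Schwarz for the second bound, we obtain

$$\sum_t\omega_t=\sum_{s\in Q}(1-\beta^s)\ge|Q|-N,\qquad\sum_t\omega_tg_t\le\sum_{s\in Q}\sqrt{v_s}\le\frac{|Q|}4.$$

Lemma A.3 now yields $|Q|\le2N+4\mathcal E$.

Consider a maximal interval $[r,r']$ of $Q$ with $r>1$. On this interval,

$$\frac{g_t^2}{Nv_t}=1-\frac{\beta v_{t-1}}{v_t}\le\log\frac{v_t}{\beta v_{t-1}},$$

a standard estimate (see Défossez et al., 2022). Since $v_{r'}<1/16\le v_{r-1}$, telescoping gives $\sum_{t=r}^{r'}g_t^2/v_t\le2(r'-r+1)$. By Cauchy–Schwarz, all such intervals together contribute at most $\sqrt2|Q|$ to the last sum in (A.4).

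There may also be a maximal interval $[1,\ell]$. Put $\ell=0$ if there is none. On it,

$$\sum_{t\le\ell}g_t^2=N\sum_{t\le\ell}(v_t-\beta v_{t-1})\le\frac{N+\ell}{16}.$$

With $\xi^*=\max_{t\le W}|\sum_{s\le t}\xi_s|$, it follows that $\ell-\xi^*\le\sum_{t\le\ell}g_t\le(N+\ell)/4$. Doob's inequality gives $\mathbb E\ell\le N+3\sqrt V$. Each ratio $|g_t|/\sqrt{v_t}$ is at most $\sqrt N$, so this interval contributes at most $N^{3/2}+3\sqrt{NV}$ in expectation. Since $N\le W/\tau$, taking expectations in (A.4) completes the proof. ∎

**Lemma A.5 (Descent in one coordinate).** *Consider $W\ge N\tau$ consecutive Adam steps, indexed by $t\in[W]$, and condition on their past. Suppose that $g_t=\mu_t+\xi_t$, where $(\xi_t)$ is a martingale difference sequence with $V=\mathbb E\sum_t\xi_t^2<\infty$. Suppose also that $|\mu_t-\mu|\le\delta$ for constants $\mu\in\mathbb R$ and $\delta>0$. Then, for an absolute constant $C_1\ge1$,*

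$$\mathbb E\sum_t\mu u_t\ge\frac12\mathbb E\sum_t\frac{\mu^2}{|\mu|+2\sqrt{v_t}+2\epsilon}-C_1\big(N^{3/2}|\mu|+\sqrt{WV/\tau}\big)-5\sqrt N\delta W.$$

*Proof.* If $|\mu|<2\delta$, then $\mu u_t\ge-4\sqrt N\delta$ and each fraction is at most $2\delta$. This proves the claim in that case.

Otherwise, divide the gradients by $\mu/2$ and $\epsilon$ by $|\mu|/2$. This multiplies $u_t$ by the sign of $\mu$ and makes $1\le\mu_t\le3$. In the new units, put $S_t=\sqrt{v_t}+\epsilon$. It suffices to prove

$$\mathbb E\sum_tu_t\ge\frac12\mathbb E\sum_t\frac1{1+S_t}-C\big(N^{3/2}+\sqrt{WV/\tau}\big).\tag{A.5}$$

We may assume $\epsilon>0$. The case $\epsilon=0$ then follows by bounded convergence, with the process $(g_t)$ held fixed.

Unrolling the momentum gives

$$\sum_t\tilde u_t=p_0\sum_t\frac{\beta_1^t}{S_t}+2\sum_sw_sg_s,\qquad w_s:=\frac12\sum_{t=s}^W\frac{(1-\beta_1)\beta_1^{t-s}}{S_t}.$$

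By Lemma A.1, the term with $p_0$ has absolute value at most $2\sqrt N\sum_t\beta^{t/2}\le4N^{3/2}$. Replacing $\tilde u$ by $u$ costs at most $2N^{3/2}$.

Since $S_{t+1}\ge\sqrt\beta S_t$, we have $w_{s+1}\le w_s/\sqrt\beta$, and (A.1) gives $w_sS_s\le1$. Thus $w$ is admissible. Replacing $S_t$ by $1+S_t$ in the definition of $w_s$ gives a number at most $\min\{w_s,4\}$. Therefore

$$\sum_s\min\{w_s,4\}\ge\frac12\sum_t\frac{1-\beta_1^t}{1+S_t}\ge\frac12\sum_t\frac1{1+S_t}-N.$$

Lemma A.4 now implies (A.5). ∎

### A.2 Proofs of Theorems 1, 2 and 3 and Corollary 4

*Proof of Theorem 1.* At a point of $\mathcal H$, the gradient of a batch $\mathcal B$ is

$$g=A\Big(\frac14e_d-\frac1D\mathbf 1_{[D]}+y_{\mathcal B}\Big),\qquad y_{\mathcal B}=\frac{2P}D\sum_{j\in\mathcal B}\mathbf 1_{I_j}.$$

The vector $y_{\mathcal B}$ is supported on exactly a fraction $1/P$ of $[D]$, and $\|y_{\mathcal B}\|^2=4P/D\le\eta^2/16$.

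Suppose that all iterates up to step $k$ lie in $\mathcal H$. After multiplication by $D/A$, each coordinate in $[D]$ satisfies the hypotheses of Lemma A.2. At each step the indicators $\chi$ average to $1/P$ over these coordinates. Hence

$$-\frac1D\sum_{i\le D}u_{k,i}^m\ge\frac12-\frac16=\frac13.$$

Coordinate $d$ has a constant positive gradient, so $u_{k,d}^m\le1$. Thus $-\langle a,u_k^m\rangle\ge1/12$. Before averaging,

$$\langle a,x_{k+1}^m\rangle\ge(1-\alpha_k\lambda)\langle a,x_k^m\rangle+\frac{\alpha_k}{12}\ge h,$$

where we used $\lambda h\le1/12$. Averaging preserves any lower bound shared by the workers. By induction, all iterates lie in $\mathcal H$, which proves item 2. For $\lambda=0$, the same recursion proves item 3.

It remains to check the tests. Because of coordinate $d$, each of $\nabla F$, $g$ and $\bar g$ has squared norm at least $A^2/16$. It therefore suffices to bound each squared error by $4A^2P/D$.

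First, direct computation gives $\|g-\nabla F\|^2=4A^2(P-1)/D$.

Second, up to a common shift, the sample gradients are orthogonal vectors of squared norm $4A^2n/D$. The left side of (3) thus equals $4A^2n/(Db)=4A^2P/D$.

Third, the workers' vectors $y^m=y_{\mathcal B_k^m}$ have nonnegative inner products, so

$$\sum_m\|y^m-\bar y\|^2=\sum_m\|y^m\|^2-\frac1M\Big\|\sum_my^m\Big\|^2\le(M-1)\frac{4P}D.$$

The left side of (4) is therefore at most $4A^2P/(DM)$. ∎

*Proof of Theorem 2.* If $\eta\le4$ and $C$ is large enough, apply Theorem 1 with $b=1$ and independent uniform sampling.

Now let $\eta>4$. In (6), take $D=d-1$, $\theta=\eta/2$ and $a_d=(\theta-1)/8\ge\eta/32$. Index $2P$ samples by $(\sigma,j)\in\{\pm1\}\times[P]$. With $\chi=\mathbb 1\{j=1\}$, set

$$\zeta_{\sigma,j}=a_d\theta\sigma e_d+\frac2D(P\chi-1)\mathbf 1_{[D]}.$$

Here $h=1$, and we start at $\langle a,x_1\rangle=2$. Each worker draws one independent uniform sample per step. If any worker leaves $\mathcal H$, all workers use the full data set from then on.

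The hypothesis gives $D\eta^4\ge C\tau/4$. For large $C$, it follows that

$$\mathbb E\|\zeta\|^2=a_d^2\theta^2+\frac{4(P-1)}D\le\eta^2a_d^2\le\eta^2\|a\|^2.$$

Hence (2) always holds.

Consider the auxiliary run that uses single samples forever, with $\psi$ replaced by the identity. It agrees with the true run until the first exit from $\mathcal H$. Its directions $u_k^m$ do not depend on the learning rates.

Fix a worker. By the strong law of large numbers, the running means of $\chi_k$ and $\sigma_k$ tend to $1/P$ and $0$ almost surely. Convolving a bounded sequence with a summable kernel multiplies its limiting mean by the sum of the kernel. The factor $1/(1-\beta_1^k)$ in $\pi_{k,j}$ tends to $1$ and does not affect such limits. Lemma A.2 therefore gives, almost surely,

$$\liminf_{K\to\infty}\frac1K\sum_{k\le K}(-u_{k,i})\ge\frac13\qquad(i\in[D]).$$

In coordinate $d$, divide the gradients by $Aa_d$ and put $\epsilon'=\epsilon/(Aa_d)$. Then $u_{k,d}=(1+\theta\hat\sigma_k)/S_k$, where $\hat\sigma_k=\sum_j\pi_{k,j}\sigma_{k-j}\in[-1,1]$ and the denominator satisfies $|S_k-\theta-\epsilon'|\le1$. Hence

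$$u_{k,d}\le\frac{\theta\hat\sigma_k}{\theta+\epsilon'}+\frac2{\theta-1}.$$

The running mean of $\hat\sigma_k$ tends to zero, so that of $a_du_{k,d}$ has upper limit at most $1/4$.

Let $U_k=-\frac1M\sum_m\langle a,u_k^m\rangle$. Its running mean has lower limit at least $1/12$. Therefore

$$\Xi:=\sup_{k\ge0}\sum_{j\le k}\Big(\frac1{24}-U_j\Big)<\infty\quad\text{almost surely}.$$

For nonincreasing learning rates, summation by parts gives $\sum_{j\le k}\alpha_jU_j\ge\frac1{24}\sum_{j\le k}\alpha_j-\alpha_1\Xi$. By Lemma A.1, $\langle a,x_k^m\rangle$ differs from its average over the workers by at most $4\alpha_1H\sqrt N\|a\|_1$. Thus

$$\langle a,x_{k+1}^m\rangle\ge2+\frac1{24}\sum_{j\le k}\alpha_j-\alpha_1\big(\Xi+4H\sqrt N\|a\|_1\big).$$

Choose $\bar\alpha$ so that $\bar\alpha(\Xi+4H\sqrt N\|a\|_1)\le1$ with probability at least $q$. On this event no worker leaves $\mathcal H$. The two runs then coincide, and both conclusions follow. ∎

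*Proof of Theorem 3.* Take $c=(56C_1)^{-2}$. Let $W$ be the least multiple of $H$ with $W\ge56C_1\rho N^3\sqrt d$. Then $W\ge N\tau$, and $W\le\overline W$ for large $C$.

Suppose first that $K=JW$. All workers start window $r\in\{0,\dots,J-1\}$ at the same point $z_r=x_{rW+1}^m$. Put

$$G_r=\nabla F(z_r),\qquad\Gamma=\frac1J\sum_{r<J}\mathbb E\|G_r\|,\qquad\delta=2\alpha LW\sqrt{Nd}.$$

Each local step has length at most $2\alpha\sqrt{Nd}$, and averaging preserves balls. So all iterates of window $r$ lie within $\delta/L$ of $z_r$, and their gradients lie within $\delta$ of $G_r$. Smoothness gives

$$F(z_{r+1})\le F(z_r)-\frac\alpha M\sum_m\sum_{t=1}^W\langle G_r,u_{rW+t}^m\rangle+\alpha W\sqrt{Nd}\,\delta.\tag{A.6}$$

We apply Lemma A.5 to every worker $m$ and coordinate $i$, conditionally on the past of the window and with $\mu=G_{r,i}$.

*Noise terms.* Let $V_{m,i}$ be the conditional variance sums in that lemma. By (8), $\frac1M\sum_{m,i}V_{m,i}\le W\eta^2(\|G_r\|+\delta)^2$. Cauchy–Schwarz and the choice of $c$ give

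$$\frac{C_1}M\sum_{m,i}\sqrt{WV_{m,i}/\tau}\le C_1W\eta\sqrt{d/\tau}\,(\|G_r\|+\delta)\le\frac{W(\|G_r\|+\delta)}{56\rho}.\tag{A.7}$$

By the choice of $W$,

$$C_1N^{3/2}\|G_r\|_1\le\frac{W\|G_r\|}{56\rho}.\tag{A.8}$$

*Descent term.* Put $R_k=(\frac1M\sum_m\|v_k^m\|_1)^{1/2}$. In window $r$, Assumption 2 and (8) imply $\frac1M\sum_m\mathbb E_k\|g_k^m\|^2\le\rho^2(\|G_r\|+\delta)^2$. Conditional Jensen's inequality therefore gives

$$\mathbb ER_{rW+t}\le\beta^{t/2}\,\mathbb ER_{rW}+\rho(\mathbb E\|G_r\|+\delta)\qquad(t\in[W]).$$

Since $R_0=0$ and $\beta^{W/2}\le1/2$, the case $t=W$ shows that $\frac1J\sum_{r<J}\mathbb ER_{rW}\le2\rho(\Gamma+\delta)$. It follows that

$$\frac1K\sum_{k\le K}\mathbb ER_k\le3\rho(\Gamma+\delta).$$

Next we use $v_{k,i}^m\le\|v_k^m\|_1$ and the inequality $s^2/y\ge2\vartheta s-\vartheta^2y$ with $\vartheta=1/(7\rho)$. For $k$ in window $r$, these give

$$\frac1M\sum_{m,i}\frac{G_{r,i}^2}{|G_{r,i}|+2\sqrt{v_{k,i}^m}+2\epsilon}\ge2\vartheta\|G_r\|-\vartheta^2\big(\|G_r\|+2R_k+2\epsilon\big).$$

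Averaged over $k\le K$, the expectation of the right side is at least

$$2\vartheta\Gamma-7\rho\vartheta^2(\Gamma+\delta+\epsilon)=\frac{\Gamma-\delta-\epsilon}{7\rho}.\tag{A.9}$$

*Conclusion.* Take expectations in (A.6), sum over the windows, and divide by $\alpha K$. Lemma A.5 and (A.7)–(A.9) give

$$\frac\Delta{\alpha K}\ge\frac{\Gamma-\delta-\epsilon}{14\rho}-\frac{2\Gamma+\delta}{56\rho}-6d\sqrt N\delta\ge\frac{\Gamma-2\epsilon}{28\rho}-7d\sqrt N\delta.$$

Since $\mathbb E\|\nabla F(x_{\rm out})\|\le\Gamma+\delta$, we obtain

$$\mathbb E\|\nabla F(x_{\rm out})\|\le\frac{28\rho\Delta}{\alpha K}+400\rho\,\alpha LNd^{3/2}W+2\epsilon.$$

For general $K\ge\overline W$, apply this bound to the largest multiple $K'$ of $W$ with $K'\le K$. Then $K'\ge K/2$. Each of the fewer than $W$ remaining iterates has a gradient within $2\delta$ of that of the same worker $W$ steps earlier. The average over $K$ steps is therefore at most twice the average over $K'$ steps, plus $2\delta$. This proves the theorem. ∎

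*Proof of Corollary 4.* Test (2) implies (8), so Theorem 3 gives safety below the threshold. Above it, Theorem 2 with $q=1/2$ gives $\mathbb E\|\nabla F(x_{\rm out})\|\ge\frac12\|\nabla F(x_1)\|$ for every $K$ and all small $\alpha$.

For conditionally independent workers, the variance of $\bar g_k$ is $M^{-2}$ times the sum of their variances. Thus (5) implies (8) with tolerance $\sqrt M\eta$. Conversely, take the instance of Theorem 2 for tolerance $\sqrt M\eta$. While all workers are in $\mathcal H$, they have the same true gradient and independent noise, so (5) holds with tolerance $\eta$. After an exit, their gradients are exact and (5) still holds. ∎
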